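# Fit or Blow Up: Adaptive Optimization of Wide Deep Networks in the ∞-Time Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal update parametrization (μP) keeps a wide network stable for any fixed number of steps. Where does the network end up if training never stops? We show that, with high probability, full-batch Adam either converges to a global minimizer or loses stability. For small-step gradient descent, failure at width $n$ requires a weight of operator norm $\Omega(n/\log n)$. This holds for MLPs and residual networks of any depth, with all layers trained and without noise or regularization. It covers linearly independent inputs, and all pairwise nonparallel inputs when the first layer saturates or is slowed down. The main tool is a Łojasiewicz inequality whose dependence on width is only logarithmic, which is sharp. It applies to general architectures without layer normalization, and it bounds the total length of a training path regardless of the number of steps.

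# 1 Introduction

Yang and Littwin [1], following Yang and Hu [2], classified the infinite-width limits of adaptive optimizers and singled out μP as the maximal feature learning limit. Their theory fixes the number of steps before sending the width to infinity. It therefore leaves open whether feature learning succeeds in minimizing the loss.

**Does a Stable Network Fit Its Data?** In the kernel regime, one proves convergence by showing that the tangent kernel barely moves. In μP it moves by design. General optimization theory says that bounded runs converge to critical points, and that random initialization avoids strict saddles. But deep networks have bad critical points without negative curvature. The origin of a tanh network with two or more hidden layers is an example.

For independent inputs, such points require a weight matrix to lose a constant fraction of its rank. Each gradient has low rank, so this cannot happen quickly under gradient descent. Over unboundedly many steps, however, a bound on the operator norm does not obviously prevent it.

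**Training Paths Are Short.** To destroy that much rank, training must move a Gaussian matrix a Frobenius distance of order $\sqrt n$. We prove that a gradient trajectory with bounded operator norms has total length $O(\log n)$. Thus training never erases the bulk of the initialization. The surviving bulk gives every bad limit point a direction of negative curvature, and the optimizer avoids such points.

**Contributions**

- We prove a dichotomy for infinite training time: a wide deep network reaches a global minimizer or loses stability (Theorem 2.4).
- We prove a Łojasiewicz inequality for general architectures with sharp logarithmic dependence on width (Theorem 2.9).
- We deduce that a stable run changes each weight matrix by an approximately low rank matrix, however long it lasts (Theorem 2.11).

We do not prove that blow-up never occurs, and we do not bound the number of steps needed to fit (Remark 2.7).

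## 1.1 Related Work

**Global Convergence.** Kernel-regime proofs such as [3] keep the network near its linearization. For shallow mean-field networks, Chizat and Bach [4] and Petit, Poon and Peyré [5] prove optimality assuming that the flow converges. Other feature learning results freeze the lower layers [6] or treat linear networks [7]. Tsipory et al. [8] analyze deep networks under Langevin noise and regularization.

The closest result for deep μP is by Chen, Yang, Zhao and Gu [9]. They show that the limiting features are linearly independent at every finite step. Hence the error signal vanishes if the weights stop moving after finitely many steps. We allow infinitely many steps, and convergence is part of our conclusion.

**Łojasiewicz Inequalities.** Kurdyka [10] proved that bounded gradient trajectories of definable functions have finite length, and Josz [11] obtained uniform bounds for gradient descent. These bounds depend on the function, hence on the width. The explicit bounds for polynomials in [12] are exponential in the dimension. Ibragimov and Jentzen [13] show that bounded Adam trajectories converge to critical points. Wang [14] proves approximate stationarity for general architectures. Do, Jentzen and Kuckuck [15] study trajectories that diverge.

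**Borrowed Ideas.** Comparing a trajectory with a curve of smallest gradients is the talweg method [10, 12, 16]. Carathéodory's theorem is a standard way to shrink shallow networks [17]. Our energy for Adam follows [18, 19], and our treatment of saddles follows the approach of [20]. The role of rank for independent inputs is known from landscape analysis [21]. What is new is a compression that preserves the gradient norm, its combination with the talweg method, and the resulting control of rank for all time.

## 1.2 Notations

For $x,y\in\mathbb R^n$, write $\langle x,y\rangle=x^\top y/n$ and $\|x\|^2=\langle x,x\rangle$. Write each hidden matrix as $W=w/n$. The parameter $\theta$ lists the entries of all vector parameters and all matrices $w$. The columns of an input matrix count as vector parameters.

The inner product on parameters averages over the entries of each tensor and then sums over tensors. In particular $\|w\|=\|W\|_F$. **All gradients and Hessians are taken in this inner product.** We write $\|\theta\|_{\rm op}$ for the largest of the norms of the vector parameters and the operator norms of the matrices $W$.

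Positive constants $c,C$ may change between lines. They may depend on the architecture, data, loss and the optimizer constants $\beta_1,\beta_2,\epsilon$, but on nothing else. Throughout, $n\ge2$.

# 2 Exposition of Main Results

We describe the optimizers and networks, state the dichotomy, and then give the inequality behind it for general architectures.

## 2.1 Optimizers

Fix $0\le\beta_1\le\beta_2<1$, $\epsilon>0$ and $\rho\in\{0,1\}$. Put
$$Z_t(\beta)=1+\beta+\dots+\beta^t,\qquad b_t=1-1/Z_t(\beta_1),\qquad b_t'=1-1/Z_t(\beta_2).$$
For a loss $\mathcal L\ge0$, let $g_t=\nabla\mathcal L(\theta_t)$. Starting from $m_{-1}=s_{-1}=0$, update entrywise by
$$m_t=b_tm_{t-1}+(1-b_t)g_t,\qquad s_t=b_t's_{t-1}+(1-b_t')\rho g_t^2,\qquad \theta_{t+1}=\theta_t-\eta\,\mathsf K\frac{m_t}{\sqrt{s_t+\epsilon^2}}.\tag{1}$$
Here $\mathsf K$ multiplies the first layer's update by $\kappa\in(0,1]$ and leaves the others unchanged. We take $\kappa=1$ unless stated otherwise.

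For $\rho=1$ this is bias-corrected Adam in the form used in [1], which includes SignSGD and bias-corrected RMSProp. For $\rho=0$ it is gradient descent, with bias-corrected momentum if $\beta_1>0$. With our normalization and $\kappa=1$, the width scaling is exactly that of μP in [1].

**Definition 2.1 (Stability for All Time).** Let $R,\Gamma,\Lambda\ge1$. A run is *$(R,\Gamma,\Lambda)$-stable* if $\mathcal L(\theta_0)\le R^2$ and, for every $t$:

1. $\|\theta_t\|_{\rm op}\le R$.
2. If $\rho=1$, every entry of $g_t$ has absolute value at most $\Gamma$.
3. $\nabla^2\mathcal L$ has operator norm at most $\Lambda$ on the segment $[\theta_t,\theta_{t+1}]$.

The first two conditions are all-time analogues of the upper bounds in stability and faithfulness in [1]. When $\rho=0$ we take $\Gamma=1$. The third condition serves only to set the step size. By compactness, it follows from the first for some $\Lambda=\Lambda(n,R)$.

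## 2.2 Setup

For inputs $\xi_1,\dots,\xi_N\in\mathbb R^d$, let $x^0_a=\xi_a$ and
$$h^l_a=W^lx^{l-1}_a,\qquad x^l_a=\varsigma_lx^{l-1}_a+\phi_l(h^l_a)\quad(1\le l\le L),\qquad f_a=\langle v,x^L_a\rangle.\tag{2}$$
Layer $l$ is *plain* if $\varsigma_l=0$ and *residual* if $\varsigma_l=1$. The first layer is plain. At initialization all entries are independent. Those of $W^1$ and $v$ are $\mathcal N(0,1)$, and those of $W^2,\dots,W^L$ are $\mathcal N(0,1/n)$. The loss is $\mathcal L=\ell(f_1,\dots,f_N)$.

Fix an o-minimal structure containing $\exp$ and $\operatorname{erf}$ [22], and call its definable sets and functions *tame*. Polynomials, tanh, sigmoid, softplus, GELU, SiLU and softmax are all tame.

**Assumption 2.2 (Regularity).** The function $\ell$ is nonnegative, convex, tame and $C^2$. Each $\phi_l$ is Lipschitz, tame and $C^2$.

**Assumption 2.3 (Data and Activations).** One of the following holds.

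- **(a)** The inputs are linearly independent. Set $l_0=1$.
- **(b)** The inputs are nonzero and pairwise nonparallel. For some $z_0>0$, the function $\phi_1$ is constant on $(-\infty,-z_0]$ and on $[z_0,\infty)$, with different values. Set $l_0=2$.
- **(c)** The inputs are nonzero and pairwise nonparallel, and $\phi_1$ is not a polynomial. Set $l_0=2$.

In each case $L\ge l_0$, layer $l_0$ is plain, and $\phi_l'>0$ for every plain layer $l\ge l_0$.

This covers tanh, sigmoid and softplus MLPs. Residual layers need no monotonicity, so it also covers GELU residual networks whose layer $l_0$ is linear. There is no restriction on the labels.

## 2.3 Dynamical Dichotomy at Infinite Time

**Theorem 2.4 (Fit or Blow Up).** Adopt Assumptions 2.2 and 2.3. There are $c,C>0$ with the following property. Given $n$ and $R,\Gamma,\Lambda\ge1$, put
$$B=\Gamma R\log n\ \text{ in cases (a) and (b)},\qquad B=\Gamma R^2\log n\ \text{ in case (c)}.$$
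Take $\kappa=1$ in cases (a) and (b), and $0<\kappa\le c/B^2$ in case (c). Suppose
$$\eta\Lambda\Gamma^2\le c,\qquad B\le\begin{cases}c\sqrt n&\text{if }\rho=1,\\ cn&\text{if }\rho=0.\end{cases}$$
Then, with probability at least $1-Ce^{-cn}$ over the initialization, either $\theta_t$ converges to a global minimizer of $\mathcal L$, with value $\min\ell$, or the run is not $(R,\Gamma,\Lambda)$-stable.

For gradient descent, only the size of the weights remains in the statement.

**Corollary 2.5.** Let $\rho=0$, in case (a) or (b). For each $n$ and every sufficiently small $\eta>0$, with probability at least $1-Ce^{-cn}$, either $\theta_t$ converges to a global minimizer or
$$\sup_t\|\theta_t\|_{\rm op}>cn/\log n.$$

**Remark 2.6 (How Much Stability Is Needed?).** At a fixed step, μP has $R=O(1)$ and $\Gamma=n^{o(1)}$ [1]. The theorem lets both grow to $n^{1/7}$ in every case. If they stay $n^{o(1)}$, case (c) permits $\kappa=n^{-c_1}$ for any $c_1>0$. All later layers are then still updated maximally, so the feature learning exponent $r$ of [1] is zero.

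**Remark 2.7 (What Remains Open).** The second alternative is necessary in general, since the logistic loss has no minimizer. For the square loss we do not know whether small-step runs can blow up. We give no bound on the time spent near saddles, so we do not claim that the infinite-width limit itself fits the data. Mini-batches and ReLU are not covered, and the constants are not explicit in $N$ or $L$.

## 2.4 Short Paths for General Architectures

The length bound needs neither Assumption 2.3 nor random initialization. It needs only that every sum over the width be weighted by a trainable parameter.

**Definition 2.8 (Fully Weighted Program).** Such a program has finitely many parameters, each of exactly one type: input vector $u$, readout vector $v$, matrix $W$, or score matrix $M$. Starting from the input vectors, it generates vectors and scalars by a fixed finite list of instructions:

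- **Nonlin:** apply a tame $C^2$ function entrywise to earlier vectors, with earlier scalars as additional arguments.
- **MatMul:** form $Wx$ from an earlier vector $x$.
- **Readout:** form $\langle v,x\rangle$ or $\langle x',Mx\rangle$ from earlier vectors $x,x'$.
- **Scalar:** apply a tame $C^2$ function to earlier scalars.

Parameters may be reused, but only in the role given by their type. Score matrices are normalized like the matrices $W$. The last scalar is the loss $\mathcal L$.

The data enter as constants in the functions. The definition includes (2), convolutional, recurrent and gated networks, and batch normalization. It includes attention with a fixed number of heads, taking the query matrices as score matrices. It excludes layer normalization and weight penalties.

**Theorem 2.9 (Łojasiewicz Inequality at Every Width).** For every fully weighted program there is a constant $K$ such that, for all $n\ge2$ and $R\ge1$, some function $\gamma:\mathbb R\to[0,\infty]$ satisfies:

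1. Whenever $\|\theta\|_{\rm op}\le R$ and $y\in[-R,R]$,
$$\|\nabla\mathcal L(\theta)\|+|y|\ge\gamma\big(\mathcal L(\theta)+y^2\big).$$
2. $\displaystyle\int_{\mathbb R}\frac{d\tau}{\gamma(\tau)}\le KR\log n$.
3. After removing at most $K$ points from $\mathbb R$, the function $\gamma$ is monotone on each remaining interval.

The variable $y$ will account for momentum. Taking $y=0$ and changing variables to $\tau=\mathcal L$ shows that a gradient flow inside $\{\|\theta\|_{\rm op}\le R\}$ has length at most $KR\log n$.

**Remark 2.10 (Sharpness).** The logarithm in Theorem 2.9 is necessary. Take $\mathcal L=\frac12(1-\langle v,\phi(u)\rangle)^2$ with $\phi(z)=z^2e^{1-z^2}$. For $n^{-1/2}\le s\le\frac12$, give $k=\lceil s^2n\rceil$ neurons the values $u_i=1$, $v_i=sn/k$, and set the others to zero. Then
$$\|\theta\|_{\rm op}\le1,\qquad \mathcal L=\tfrac12(1-s)^2,\qquad \|\nabla\mathcal L\|\le\sqrt2\,s(1-s).$$
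Hence $\int d\tau/\gamma\ge\int_{n^{-1/2}}^{1/2}ds/(\sqrt2s)$, which is of order $\log n$.

Unweighted averages cannot be allowed. For $\mathcal L=\frac1n\sum_i(1-u_i^2)^2$, initialize gradient flow so that the coordinates cross $[\frac14,\frac34]$ one at a time. The path has length at least $\sqrt n/2$.

**Theorem 2.11 (Length of Training).** Consider a fully weighted program with $\mathcal L\ge0$, and let $\kappa=1$. If $\eta\Lambda\Gamma^2\le c$, every $(R,\Gamma,\Lambda)$-stable run converges to a critical point, and
$$\sum_{t\ge0}\|\theta_{t+1}-\theta_t\|+\eta\sum_{t\ge0}\|g_t\|\le C\Gamma R\log n.$$

In particular $\|W_t-W_0\|_F\le C\Gamma R\log n$ for every hidden matrix and all $t\le\infty$. So the accumulated update has at most $(C\Gamma R\log n/\delta)^2$ singular values above any $\delta>0$, even though a single Adam update can have full rank.

## 2.5 Proof Sketch

**Core Insight.** The loss and the gradient norm depend on the neurons through a fixed number of inner products. By Carathéodory's theorem, a fixed number of neurons with unequal masses reproduce all of them. This moves the problem to a dimension that does not depend on $n$.

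**Part 1.** The masses are new variables, and the gradient does not differentiate with respect to them. In a fully weighted program, however, changing a neuron's mass is the same as rescaling its outgoing weights. So the gradient controls these derivatives too. Moving a mass $p$ from $1/n$ to $1$ costs $\int dp/p=\log n$. This gives Theorem 2.9 (Chapter 4).

**Part 2.** A short path leaves the layer Jacobians with nearly full rank. At a bad limit point we can therefore move one sample's final feature in a new direction, and move the readout in that direction too. These two moves span a plane on which the Hessian is indefinite (Chapter 3).

# 3 Proofs of the Infinite-Time Results

This chapter assumes Theorem 2.9. Throughout, $\eta\Lambda\Gamma^2\le c$ for a sufficiently small $c$.

## 3.1 Descent and Length

Write $Z_t=Z_t(\beta_1)$ and $\|z\|_\kappa^2=\langle z,\mathsf Kz\rangle$. Define the diagonal operator $P_t=\mathsf K(s_t+\epsilon^2)^{-1/2}$, and set
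$$q_t=\langle m_t,P_tm_t\rangle,\qquad r_t=\|g_t\|_\kappa+\|m_t\|_\kappa,$$
$$y_t=\big(\tfrac12\eta\beta_1Z_{t-1}q_{t-1}\big)^{1/2},\qquad E_t=\mathcal L(\theta_t)+y_t^2,$$
with $Z_{-1}=q_{-1}=0$.

**Lemma 3.1.** Along a stable run, $E_t-E_{t+1}\ge c\eta r_t^2/\Gamma$.

*Proof.* Since $s_t$ is an average of $\rho g_0^2,\dots,\rho g_t^2$, we have $c\mathsf K/\Gamma\preceq P_t\preceq\mathsf K/\epsilon$. For $t\ge1$, the inequalities $s_t+\epsilon^2\ge b_t'(s_{t-1}+\epsilon^2)$ and $b_t\le b_t'\le\sqrt{b_t'}$ give $b_tP_t\preceq P_{t-1}$.

Take squared $P_t$-norms in $m_t-g_t/Z_t=b_tm_{t-1}$. The right side is at most $b_tq_{t-1}$. Multiply by $Z_t$, and use $b_tZ_t=\beta_1Z_{t-1}$ and $1/Z_t\ge1-\beta_1$. This yields
$$2\langle g_t,P_tm_t\rangle\ge Z_tq_t-\beta_1Z_{t-1}q_{t-1}+(1-\beta_1)\langle g_t,P_tg_t\rangle.$$
By Taylor's theorem,
$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\eta\langle g_t,P_tm_t\rangle+\Lambda\eta^2q_t/(2\epsilon).$$
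When $\eta\Lambda\le\epsilon(1-\beta_1)/2$, these combine to give
$$E_t-E_{t+1}\ge\tfrac14\eta(1-\beta_1)\big(q_t+\langle g_t,P_tg_t\rangle\big).$$
Now use $P_t\succeq c\mathsf K/\Gamma$. ∎

**Lemma 3.2.** Suppose a stable run satisfies $\|g_t\|\le A\|g_t\|_\kappa$ for all $t<T$, where $A\ge1$. Then
$$\eta\sum_{t<T}r_t\le CA\Gamma R\log n.$$

*Proof.* Lemma 3.1 gives $y_t^2\le E_t\le E_0\le R^2$. So Theorem 2.9 applies to every pair $(\theta_t,y_t)$.

Fix $t<T$. We have $y_{t+1}\le Cr_t$. If $t=0$ or $\beta_1=0$, then $y_t=0$. Otherwise $b_t\ge\beta_1/2$, so (1) gives $\|m_{t-1}\|_\kappa\le2r_t/\beta_1$ and hence $y_t\le Cr_t$. Also
$$\|\theta_{t+1}-\theta_t\|\le\eta r_t/\epsilon,\qquad\|g_{t+1}\|\le\|g_t\|+\Lambda\eta r_t/\epsilon\le CAr_t.\tag{3}$$
Thus $\gamma(E_t)$ and $\gamma(E_{t+1})$ are both at most $CAr_t$.

Discard the steps with $r_t=0$. If $[E_{t+1},E_t]$ contains none of the $K$ removed points, monotonicity gives $\gamma\le CAr_t$ on this interval. Then
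$$\int_{E_{t+1}}^{E_t}\frac{d\tau}{\gamma(\tau)}\ge\frac{E_t-E_{t+1}}{CAr_t}\ge\frac{c\eta r_t}{A\Gamma}.$$
These steps therefore contribute at most $CA\Gamma R\log n$ to $\eta\sum r_t$.

The intervals have positive length and disjoint interiors, so at most $2K$ other steps remain. Each has $(\eta r_t)^2\le C\eta\Gamma E_0\le CR^2$ by Lemma 3.1. ∎

*Proof of Theorem 2.11.* Apply Lemma 3.2 with $A=1$, let $T\to\infty$, and use (3). The path has finite length and $g_t\to0$. ∎

## 3.2 Adam Avoids Strict Saddles

A *strict saddle* is a critical point whose Hessian has a negative eigenvalue. Adam starts with zero buffers, so its initial states form a null subset of its state space. A statement about almost every state is therefore not enough. We first show that perturbations of $\theta_0$ continue to reach every parameter direction.

Dots denote derivatives with respect to $\theta_0$ in a direction $\dot\theta_0$. Put $\Xi=6\Gamma\Lambda/(1-\beta_2)$.

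**Lemma 3.3.** Along a stable run, the map $\dot\theta_0\mapsto\dot\theta_t$ is invertible, and
$$\|\dot m_{t-1}\|+\|\dot s_{t-1}\|\le2\Xi\|\dot\theta_t\|.$$

*Proof.* Let $a_t=\|\dot m_t\|+\|\dot s_t\|$. Differentiating (1) gives
$$a_t\le\beta_2a_{t-1}+3\Gamma\Lambda\|\dot\theta_t\|,\qquad\|\dot\theta_{t+1}-\dot\theta_t\|\le C\eta\Gamma a_t.$$
For $\rho=1$ this uses the entrywise bounds on $g_t$ and $m_t$. For $\rho=0$ it uses $\dot s_t=0$.

Put $\bar\beta=(1+\beta_2)/2$. The step size condition ensures $C\eta\Gamma\Xi\le1-\bar\beta$. We claim $a_t\le\Xi\|\dot\theta_t\|$, which is true at $t=0$. If it holds at $t$, then $\|\dot\theta_{t+1}\|\ge\bar\beta\|\dot\theta_t\|$. Since $\beta_2\le\bar\beta^2$,
$$a_{t+1}\le(\beta_2/\bar\beta+1-\bar\beta)\,\Xi\|\dot\theta_{t+1}\|\le\Xi\|\dot\theta_{t+1}\|.$$
Both assertions follow, because $\bar\beta\ge\frac12$. ∎

**Proposition 3.4.** The set of $\theta_0$ whose run is $(R,\Gamma,\Lambda)$-stable and converges to a strict saddle has Lebesgue measure zero.

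*Proof.* Write (1) as $z_{t+1}=\Phi_t(z_t)$, where $z_t=(\theta_t,m_{t-1},s_{t-1})$. If $\theta_t$ converges to a strict saddle $\theta_*$, then $z_t\to z_*=(\theta_*,0,0)$. As $t\to\infty$ and $z\to z_*$, the derivative $D\Phi_t(z)$ converges to the linear map $\mathcal A$ given by
$$\dot m^+=\beta_1\dot m+(1-\beta_1)H\dot\theta,\qquad\dot s^+=\beta_2\dot s,\qquad\dot\theta^+=\dot\theta-\eta'\mathsf K\dot m^+.$$
Here $H=\nabla^2\mathcal L(\theta_*)$ and $\eta'=\eta/\epsilon$.

*An unstable functional.* The operator $H\mathsf K$ is similar to $\mathsf K^{1/2}H\mathsf K^{1/2}$, which has a negative eigenvalue. So $H\mathsf Ke=-\lambda e$ for some unit vector $e$ and some $\lambda>0$. Let
$$\Psi(\dot z)=\langle e,\dot\theta\rangle-\nu\langle e,\mathsf K\dot m\rangle,\qquad\mu=1+(\eta'+\nu)(1-\beta_1)\lambda.$$
Substitution shows that $\Psi\mathcal A=\mu\Psi$ provided $\mu\nu=(\eta'+\nu)\beta_1$. By the intermediate value theorem, this has a solution $0\le\nu\le\eta'\beta_1/(1-\beta_1)$. Then $\mu>1$, and the step size condition gives $2\nu\Xi\le\frac12$.

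Split the state space into the spectral subspaces of $\mathcal A$ with eigenvalue moduli $>1$ and $\le1$, writing $z=z^u+z^{cs}$. The functional $\Psi$ vanishes on the second subspace. Choose a norm $|z|=\max(|z^u|,|z^{cs}|)$ and numbers $1<b<a$ such that
$$|\mathcal Az^u|\ge a|z^u|,\qquad|\mathcal Az^{cs}|\le b|z^{cs}|.$$
On the compact set
$$\mathcal C=\{(e,\dot m,\dot s):\|\dot m\|+\|\dot s\|\le2\Xi\}$$
we have $\Psi\ge\frac12$. Hence there is $\vartheta\in(0,1)$ such that $|\dot z^u|>\vartheta|\dot z^{cs}|$ on $\mathcal C$.

*Orbits that stay nearby.* Choose $\delta>0$ with $a-\delta/\vartheta>b+\delta$. Choose an open ball $V$ around $z_*$ and a time $t_0$ such that $|D\Phi_t-\mathcal A|\le\delta$ on $V$ for all $t\ge t_0$. Suppose the difference $\zeta$ of two states in $V$ satisfies $|\zeta^u|>\vartheta|\zeta^{cs}|$. After one such step,
$$|\zeta_+^u|\ge(a-\delta/\vartheta)|\zeta^u|>(b+\delta)|\zeta^u|\ge\vartheta|\zeta_+^{cs}|.$$
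So the inequality persists and the difference grows geometrically. It follows that two orbits staying in $V$ from a time $t_1\ge t_0$ onward must satisfy, at time $t_1$,
$$|\zeta^u|\le\vartheta|\zeta^{cs}|.\tag{4}$$

*A null set.* Let $S$ be the Borel set of $\theta_0$ whose run is stable and stays in $V$ from time $t_1$ onward. If $S$ had positive measure, it would have a density point $\theta_0$. Every direction is a limit of rescaled secants of $S$ at that point. The map $\theta_0\mapsto z_{t_1}$ is $C^1$, so every $\dot z_{t_1}$ would satisfy (4). But Lemma 3.3 supplies a direction with $\dot z_{t_1}\in\mathcal C$, a contradiction.

Countably many of the balls $V$ cover all the states $z_*$. Take the union over these balls and over $t_1$. ∎

## 3.3 The Gaussian Bulk

Put $k=\lfloor n/(4L)\rfloor$ and $K_\phi=1+\max_l\sup|\phi_l'|$. We may assume $n$ is large by increasing $C$.

**Lemma 3.5.** There is a constant $\sigma>0$ with the following property. Let $W\in\mathbb R^{n\times n}$ have independent $\mathcal N(0,1/n)$ entries. With probability at least $1-Ce^{-cn}$, each of the following has at most $k$ singular values below $\sigma$:

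- the matrix $W$;
- every matrix $I+DW$ with $D$ diagonal and $\max_i|D_{ii}|\le K_\phi$.

*Proof.* Let $G$ be $W$, or $I+DW$ for a fixed $D$. We first show that $\mathbb E\log|\det G|\ge-Cn$.

For $G=W$, the squared determinant is distributed as $\prod_{j\le n}\chi_j^2/n$. The claim follows from $\mathbb E\log\chi_j^2\ge\log j-C$.

For $G=I+DW$, we use the bound $\mathbb E\log|a+g|\ge\log|a|-C$, valid for real $a$ and a centered Gaussian $g$ of any variance. To verify it, rescale to $a=1$ and note that centered Gaussian densities are uniformly bounded on $[-\frac32,-\frac12]$. The determinant is affine in each row of $W$. Replacing the rows by zero one at a time proves the claim.

The singular values $\sigma_i$ of $G$ therefore satisfy
$$\mathbb E\sum_i\log_+(1/\sigma_i)\le\mathbb E\|G\|_F^2-\mathbb E\log|\det G|\le Cn.$$
By Markov's inequality, with probability at least $\frac12$, at most $k/2$ of them lie below a small constant.

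Let $\mathsf d(G)$ be the Euclidean norm of the $k$ smallest singular values. We have shown that its median is at least $3\sigma\sqrt n$ for some constant $\sigma>0$. It equals the Frobenius distance to the matrices of rank at most $n-k$, so it is $K_\phi$-Lipschitz in $W$. Gaussian concentration gives
$$\mathbb P\big(\mathsf d(G)<2\sigma\sqrt n\big)\le e^{-cn^2}.$$

Take a union bound over a net of $e^{Cn}$ diagonal matrices with entrywise mesh $\sigma/2$. With probability at least $1-e^{-cn^2}$ we have $\|W\|_F\le2\sqrt n$, and then passing to the net changes $\mathsf d$ by at most $\sigma\sqrt n$. Hence $\mathsf d(G)\ge\sigma\sqrt n$ for all the matrices at once. Their $k$th smallest singular values are then at least $\sigma$. ∎

## 3.4 High Rank Implies Negative Curvature

Let $D_a^l=\operatorname{Diag}\phi_l'(h_a^l)$ and $G_a^l=\varsigma_lI+D_a^lW^l$ for $l>l_0$, and define $D_a^{l_0}$ likewise.

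**Lemma 3.6.** Let $n>2N$. Suppose that at $\theta$ the vectors $x_1^{l_0-1},\dots,x_N^{l_0-1}$ are linearly independent, and every $G_a^l$ with $l>l_0$ has corank at most $2k$. Then either $\mathcal L(\theta)=\min\ell$, or $\nabla^2\mathcal L(\theta)$ has a negative eigenvalue.

*Proof.* Let $\chi=\nabla\ell(f)$. If $\chi=0$, convexity gives the first alternative. Otherwise fix $a$ with $\chi_a\ne0$.

By independence, for each $z\in\mathbb R^n$ there is a perturbation $X$ of $W^{l_0}$ that changes $h_a^{l_0}$ by $z$ and leaves the other samples unchanged. To first order, it changes $x_a^L$ by $Jz$, where
$$J=G_a^L\cdots G_a^{l_0+1}D_a^{l_0}.$$
The last factor is invertible, so $\operatorname{rank}J\ge n-2kL>N$. Choose $z$ such that $Jz$ is outside the span of $x_1^L,\dots,x_N^L$. Let $Y\neq0$ be its component orthogonal to that span, viewed as a perturbation of $v$.

Moving along $Y$ alone changes no output. The derivative of $\mathcal L$ along $Y$ is $\sum_b\chi_b\langle Y,x_b^L\rangle$, and each inner product here vanishes at $\theta$. Hence
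$$\nabla^2\mathcal L[Y,Y]=0,\qquad\nabla^2\mathcal L[X,Y]=\chi_a\langle Y,Jz\rangle=\chi_a\|Y\|^2\ne0.$$
Such a form cannot be positive semidefinite. ∎

## 3.5 Proof of the Dichotomy

We need one standard fact about features.

**Lemma 3.7.** Let the $\xi_a$ be nonzero and pairwise nonparallel. If $\phi$ is locally bounded and not almost everywhere a polynomial, then no nontrivial combination $\sum_ac_a\phi(u\cdot\xi_a)$ vanishes for almost every $u\in\mathbb R^d$.

*Proof.* Suppose one does, with $c_1\ne0$. For each $b\ge2$, differentiate in the sense of distributions along a direction orthogonal to $\xi_b$ but not to $\xi_1$. This leaves $\phi^{(N-1)}=0$, a contradiction. ∎

*Proof of Theorem 2.4.* We proceed in three steps.

**Step 1: Convergence with independent features.** We show that, outside an event of probability $Ce^{-cn}$, a stable run satisfies
$$\eta\sum_{t\ge0}r_t\le CB\tag{5}$$
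and converges to a critical point $\theta_\infty$ at which the vectors $x_a^{l_0-1}$ are linearly independent.

In case (a), this is Lemma 3.2 with $A=1$, together with (3).

In case (b), the same argument gives (5) and convergence. If a row $u$ of $W_0^1$ has $|u\cdot\xi_a|>z_0$ for all $a$, its gradient is always zero and it never moves. Apply Lemma 3.7 to the step function that takes the two limiting values of $\phi_1$. It shows that the finitely many feature vectors $(\phi_1(u\cdot\xi_a))_{a\le N}$ of such rows span $\mathbb R^N$. Each occurs with positive probability for a Gaussian row. So all of them occur in $W_0^1$ with probability at least $1-Ce^{-cn}$, and they keep the $x_a^1$ independent at the limit.

In case (c), Lemma 3.7 shows that the expected initial Gram matrix $(\langle x_a^1,x_b^1\rangle)_{a,b}$ is positive definite. Its entries are averages of independent subexponential variables. Apply Bernstein's inequality and use that $\phi_1$ is Lipschitz. We obtain constants $\lambda_0,\delta_0>0$ such that, with probability at least $1-Ce^{-cn}$, the Gram matrix is at least $\lambda_0I$ whenever $\|W^1-W_0^1\|\le\delta_0$.

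At such a point, let $dh_a^2$ be the gradient of $\mathcal L$ with respect to $h_a^2$. The first two blocks of $\nabla\mathcal L$ are
$$g^1=\sum_a\big(\phi_1'(h_a^1)\odot W^{2\top}dh_a^2\big)\xi_a^\top,\qquad g^2=\sum_adh_a^2\,x_a^{1\top}.$$
Thus $\|g^2\|^2\ge\lambda_0\sum_a\|dh_a^2\|^2$, and $\|g^1\|\le CR\|g^2\|$.

If $\|W_t^1-W_0^1\|\le\delta_0$ for all $t<T$, Lemma 3.2 therefore applies with $A=CR$. It gives
$$\|W_T^1-W_0^1\|\le\frac{\sqrt\kappa}{\epsilon}\,\eta\sum_{t<T}r_t\le C\sqrt\kappa B\le\delta_0.$$
By induction this holds for every $T$, which proves the claim in case (c).

**Step 2: The rank survives.** For $l\ge2$, let $\Delta=W_\infty^l-W_0^l$. By (3) and (5), $\|\Delta\|_F\le CB$.

If $\rho=0$, then $\Delta$ is a linear combination of the gradients, with coefficients of size at most $\eta/(\epsilon(1-\beta_1))$. As an operator, the gradient at step $t$ has rank at most $N$ and Frobenius norm at most $r_t$. So in this case the nuclear norm of $\Delta$ is also at most $CB$.

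Under either bound on $B$, the matrix $\Delta$ has at most $k$ singular values of size $\sigma/K_\phi$ or more. Work on the event of Lemma 3.5 for all hidden matrices.

For a residual layer, there is a subspace of codimension at most $2k$ whose nonzero vectors satisfy
$$\|(I+D_a^lW_0^l)z\|\ge\sigma\|z\|>\|D_a^l\Delta z\|,$$
where $D_a^l$ is evaluated at $\theta_\infty$. So $G_a^l$ has corank at most $2k$. For a plain layer $l>l_0$, the same argument applies to $W_0^l+\Delta$, and $D_a^l$ is invertible.

**Step 3: The limit is global.** By Lemma 3.6, $\theta_\infty$ is a global minimizer or a strict saddle. The initialization has a density, so Proposition 3.4 shows that the second possibility has probability zero. ∎

*Proof of Corollary 2.5.* Take $R=cn/\log n$, and let $\Lambda$ bound the Hessian on the convex compact set $\{\|\theta\|_{\rm op}\le R\}$. With probability at least $1-Ce^{-cn}$ we have $\|\theta_0\|_{\rm op}\le3$, and hence $\mathcal L(\theta_0)\le C\le R^2$. On this event, any run that stays in the set is $(R,1,\Lambda)$-stable. Apply Theorem 2.4 with $\eta\le c/\Lambda$. ∎

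# 4 Proof of the Łojasiewicz Inequality

## 4.1 Basic Tools

We use three standard properties of tame sets and functions [23].

- **Closure.** Tameness is preserved by algebraic operations, composition, differentiation, and infima over tame families.
- **Choice.** From a tame family of nonempty sets, one can select an element as a tame function of the parameters.
- **Uniform monotonicity.** Consider a tame family of maps from subsets of $\mathbb R$ to a fixed Euclidean space. The domain of each map splits into points and open intervals, on each of which every coordinate is $C^1$ and monotone. The number of pieces is bounded uniformly over the family.

## 4.2 Networks with Masses

Let $\mathcal I$ be a finite set of neurons with positive masses $p_i$ summing to one. We run the program on $\mathbb R^{\mathcal I}$ using
$$\langle x,x'\rangle_p=\sum_ip_ix_ix_i',\qquad(Wx)_i=\sum_jp_jw_{ij}x_j.$$
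Score matrices act in the same way. Call the resulting loss $\mathcal L_p$. Uniform masses $p_i=1/n$ give the original network.

In this chapter $k$ indexes the coordinates $\theta_k$ of the parameter. Give each coordinate a weight $\pi_k$ and a multiplier $\mu_k$:

| Coordinate $\theta_k$ | $\pi_k$ | $\mu_k$ |
|---|---|---|
| entry $i$ of an input vector | $p_i$ | $1$ |
| entry $i$ of a readout vector | $p_i$ | $p_i$ |
| entry $(i,j)$ of a matrix | $p_ip_j$ | $p_j$ |
| entry $(i,j)$ of a score matrix | $p_ip_j$ | $p_ip_j$ |

Gradients are taken in the norm $\|\theta\|_p^2=\sum_k\pi_k\theta_k^2$. By Definition 2.8, the masses enter the loss only through the products $\mu_k\theta_k$. That is,
$$\mathcal L_p(\theta)=F\big((\mu_k\theta_k)_k\big)\tag{6}$$
for a tame $C^2$ function $F$ that does not depend on $p$.

Finally, put
$$\omega_k=\sqrt{\pi_k}\,\theta_k,\qquad\alpha(s)=\min(1,\sqrt{ns}).$$

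## 4.3 Compression to Constant Width

**Lemma 4.1.** There is $n_0$, depending only on the program, with the following property. Let $\theta$ have width $n$ and $\|\theta\|_{\rm op}\le R$. Then some network with masses and at most $n_0$ neurons has the same loss and the same gradient norm, and satisfies
$$|\omega_k|\le R\,\alpha(p_i)\quad\text{whenever neuron $i$ is an index of coordinate $k$.}\tag{7}$$

*Proof.* Append backpropagation to the program. Write $dx$ for the gradient with respect to a vector $x$ in $\langle\cdot,\cdot\rangle_p$, and $dc$ for the derivative with respect to a scalar $c$. Treat a score as a matrix product followed by an inner product. The rules are:

- The instruction $h=Wx$ adds $W^*dh$ to $dx$, where $W^*$ is the adjoint. It adds $(dh_i\,x_j)_{i,j}$ to the gradient of $w$.
- The instruction $c=\langle x,x'\rangle_p$ adds $(dc)x'$ to $dx$ and $(dc)x$ to $dx'$.
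- An entrywise instruction $h=\psi(x^1,\dots;c^1,\dots)$ adds $dh\odot\partial_{x^j}\psi$ to $dx^j$, and $\langle dh,\partial_{c^j}\psi\rangle_p$ to $dc^j$.
- A scalar instruction uses the ordinary chain rule.

The extended program thus consists of entrywise maps, scalar maps, inner products, and products with matrices or their adjoints. Its instructions do not depend on the neurons or their masses. Each matrix gradient is a sum of outer products, so the squared gradient norm is a polynomial in inner products of its vectors.

Let $x^1,\dots,x^q$ be all these vectors at $\theta$, including all vector parameters. The number $q$ depends only on the program. Let $V$ be their span, and put $X_i=(x_i^1,\dots,x_i^q)^\top$. By Carathéodory's theorem in the space of symmetric $q\times q$ matrices,
$$\frac1n\sum_{i=1}^nX_iX_i^\top=\sum_{i\in\mathcal I}p_iX_iX_i^\top$$
for a set $\mathcal I$ of at most $n_0=q(q+1)/2+1$ neurons, with positive masses summing to one. In other words, restriction to $\mathcal I$ is an isometry on $V$.

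Let $T:\mathbb R^n\to\mathbb R^{\mathcal I}$ be orthogonal projection onto $V$ followed by restriction. Then $T$ is a contraction and $T^*T$ is the projection onto $V$. Define the small network by restricting the vector parameters and replacing each matrix $W$, of either type, by $\widetilde W=TWT^*$. For $x\in V$,
$$\widetilde WTx=TWx,\qquad\widetilde W^*Tx=TW^*x.$$
Every matrix product in the extended program has its input and output in $V$. Restriction also commutes with entrywise maps and preserves the inner products in the program. By induction over the instructions, each vector of the small network is the restriction of the original vector, and each scalar is unchanged. So the loss and gradient norm are unchanged.

It remains to prove (7). Let $e_i$ be the $i$th coordinate vector and put $\zeta_i=T^*(e_i/p_i)$, so that $\langle\zeta_i,x\rangle=(Tx)_i$. Since $T^*$ is a contraction, $\|\zeta_i\|\le p_i^{-1/2}$. Since $|(Tx)_i|\le\sqrt n\|x\|$, we also have $\|\zeta_i\|\le\sqrt n$. Hence
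$$\sqrt{p_i}\,\|\zeta_i\|\le\alpha(p_i)\le1.$$
The entries of the small parameters are $\langle\zeta_i,u\rangle$, $\langle\zeta_i,v\rangle$ and $\langle\zeta_i,W\zeta_j\rangle$. Now (7) follows from Cauchy–Schwarz and $\|\theta\|_{\rm op}\le R$. ∎

## 4.4 Proof of Theorem 2.9

Let $\mathcal S_{n,R}$ be the set of triples $(p,\theta,y)$ in which $(p,\theta)$ is a network with at most $n_0$ neurons satisfying (7), and $|y|\le R$. Recording the number of neurons and padding with zeros embeds this set in a fixed Euclidean space. The width $n$ now appears only in $\alpha$. We may treat it as a real parameter, so the sets $\mathcal S_{n,R}$ form a single tame family.

Put $\mathcal G=\|\nabla\mathcal L_p(\theta)\|_p+|y|$, and define
$$\gamma(\tau)=\inf\{\mathcal G:(p,\theta,y)\in\mathcal S_{n,R},\ \mathcal L_p(\theta)+y^2=\tau\},$$
with $\inf\emptyset=\infty$. Assertion 1 follows from Lemma 4.1. Assertion 3 follows from closure and uniform monotonicity.

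For assertion 2, fix $\delta>0$. For each $\tau$ with $\gamma(\tau)<\infty$, choose a triple at level $\tau$ with $\mathcal G\le\gamma(\tau)+\delta$. Make this choice tame in $(n,R,\delta,\tau)$. By uniform monotonicity, apart from finitely many points, its domain consists of at most $K_0$ intervals with the following properties. On each, the number of neurons is constant, and all the functions $p_i$, $\omega_k$ and $y$ are $C^1$ and monotone. The number $K_0$ depends only on the program.

Work on one such interval, with primes denoting $d/d\tau$. Let $g=\nabla\mathcal L_p(\theta)$. By (6), $\mu_k\partial_kF=\pi_kg_k$. Differentiating $\mathcal L_p(\theta)+y^2=\tau$ gives
$$1=\sum_k\pi_kg_k\Big(\theta_k'+\theta_k\frac{\mu_k'}{\mu_k}\Big)+2yy'=\sum_k\sqrt{\pi_k}\,g_k\Big(\omega_k'+\omega_k\Big(\log\frac{\mu_k}{\sqrt{\pi_k}}\Big)'\Big)+2yy'.$$
Each $|\sqrt{\pi_k}g_k|$ is at most $\mathcal G$, and so is $|y|$. Each ratio $\mu_k/\sqrt{\pi_k}$ is a product of at most two factors $p_i^{\pm1/2}$, where $i$ is an index of coordinate $k$. The number of coordinates is bounded in terms of the program. So (7) yields
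$$\frac1{\gamma(\tau)+\delta}\le\sum_k|\omega_k'|+2|y'|+CR\sum_i\alpha(p_i)\frac{|p_i'|}{p_i}.$$

The functions $\omega_k$ and $y$ are monotone with values in $[-R,R]$, so each has variation at most $2R$. Each $p_i$ is monotone with values in $(0,1]$, so
$$\int\alpha(p_i)\frac{|p_i'|}{p_i}\,d\tau\le\int_0^1\min(1,\sqrt{ns})\frac{ds}s=2+\log n.$$
Summing over the intervals gives $\int d\tau/(\gamma+\delta)\le KR\log n$, with $K$ independent of $n$, $R$ and $\delta$. Let $\delta\downarrow0$ and apply monotone convergence. ∎
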